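# Collaborative Estimation under Time-Dependent Censoring: Minimax Rates and a Positivity Threshold at One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Double robustness suggests that a correct outcome model can stand in for a model of the censoring mechanism. We determine how far this is true when censoring can occur at many time points.

We estimate the mean of an outcome in $[0,1]$ from $n$ right-censored trajectories in discrete time. Censoring is at random given the recorded past, and every subject completes follow-up with probability at least $\eta$. The sequential regressions lie within $1/n$ of one of $N$ known candidates. A working censoring mechanism has error at most $\delta$, where $r=\sqrt{\log N/n}\le\delta\le1$. For fixed $\eta\ne1/2$, the minimax root mean squared error, in the worst case over libraries of candidates and numbers of time points, has exact order
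$$n^{-1/2}+r^{2\eta}\delta^{2(1-\eta)}.$$
The positivity bound thus determines the exponent of the rate.

With no censoring model and fixed $N\ge2$, this worst-case risk is of order $n^{-1/2}$ if and only if $\eta>1/2$. Below one half it is of order $n^{-\eta}$, even for two candidates. Above one half we find the exact asymptotic minimax variance, $\eta/\{4(2\eta-1)\}$, when the number of time points grows, $N\ge n$ and $\log N=n^{o(1)}$.

The upper bounds are attained by collaborative estimators whose clever covariate is built from the running maximum of a regression residual.

## 1 Introduction

The reasons for which subjects leave a longitudinal study are often harder to describe than the outcomes they would have had. An investigator may trust a small model for the outcome while knowing little about dropout. It matters what can be learned in that position.

Suppose that each of $n$ independent subjects is followed until a censoring time that may depend on the recorded past, and that the target is the mean of a final outcome. This also covers the mean under a fixed treatment rule, with the first deviation from the rule acting as censoring. There are two nuisance parameters: the sequential regressions $Q_0$ of the outcome on the past, and the censoring mechanism $G_0$.

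Van der Laan and Gruber (2009) showed that the two can share the work. Given a fit $Q$, the censoring mechanism needs to account only for the residual $Q-Q_0$. For right-censored data, they argue in their Section 3.1 that the estimating function stays unbiased if the censoring hazard is adjusted for the current residual alone.

That is a statement about bias. To obtain an estimator one must also control the weights. With one time point this is automatic, since a probability bounded below by $\eta$ stays so after covariates are averaged out. With many time points it is not. Averaging each hazard separately can make the product of the survival probabilities arbitrarily small, although the true product is at least $\eta$ for every subject.

We show that this difficulty affects every estimator, and we find its exact cost. Let the outcome model be a library of $N$ candidates that contains $Q_0$ up to an error $1/n$, and put $r=\sqrt{\log N/n}$. Let a working censoring mechanism have error at most $\delta\in[r,1]$, in the sense of Section 2.1. For $\eta\ne1/2$, the minimax error in the worst case over libraries has order
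$$n^{-1/2}+r^{2\eta}\delta^{2(1-\eta)}. \tag{1}$$
The upper bound holds for every number of time points, with a constant that depends only on $\eta$. The lower bound needs only about $\log^2n$ time points.

With that many time points, no knowledge of the censoring mechanism and a library of fixed size, the worst-case rates are as follows.

| Positivity bound | Minimax error |
|---|---|
| $\eta>1/2$ | $n^{-1/2}$ |
| $\eta=1/2$ | $\sqrt{\log n/n}$ |
| $\eta<1/2$ | $n^{-\eta}$ |

If $G_0$ is known, inverse weighting of the centered outcome has variance at most $1/(4\eta n)$, for every $\eta$ and with no outcome model. The two halves of double robustness are therefore not symmetric.

### An overview of relevant literature

Double robust estimation for censored longitudinal data is developed in van der Laan and Robins (2003), Bang and Robins (2005) and Luedtke et al. (2017). Rytgaard et al. (2022) treat continuous time. Guarantees in this literature typically fix the number of time points, or assume rates for both nuisance fits. Later theory for collaborative estimators includes Ju et al. (2018) and Benkeser et al. (2020).

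Robins and Ritov (1997) showed that ignorance of the censoring mechanism can make efficiency bounds unattainable. In their argument the outcome regression is unrestricted too. Balakrishnan et al. (2023) introduced minimax theory based only on error bounds for nuisance fits.

For one time point, Gu et al. (2026) attain $n^{-1/2}+r^2$ with a correct outcome class and no treatment model. Hu and Simchi-Levi (2026) give the sharp risk with two learners in the partial linear model. Our lower bound shows that the rate $n^{-1/2}+r^2$ does not extend uniformly over the number of time points.

The closest lower bounds come from offline reinforcement learning. Foster et al. (2022) and Jia et al. (2024) show that a correct value function class and good coverage need not make the problem tractable. Jia et al. trace this to a coverage coefficient of an aggregated model, which can be exponential in the horizon. Our lower bound uses the same idea of hidden states, here under the stronger assumption that the weights of whole trajectories are bounded. To our knowledge, the exponent, the threshold, the exact constant and the matching upper bounds are new.

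Several of our tools are borrowed:

- Without censoring, Lemma 1 is a pathwise Doob inequality of the kind in Acciaio et al. (2013).
- Selection by pairwise comparisons follows Baraud et al. (2017). Xie and Jiang (2021) use a tournament for value functions.
- The targeting step combines online one-step estimation (van der Laan and Lendle, 2014) with the multiplicative update of Cesa-Bianchi et al. (2007).
- Our hardest example resembles the nested examples of online load balancing (Azar et al., 1995). It reduces to a discrete proportional censoring model (Koziol and Green, 1976). Slow rates for the product-limit estimator are known in such models, which lack positivity (Chen and Lo, 1997).

### 1.1 Comparison with the product rate of augmented IPCW estimators

The remainder of an augmented inverse probability of censoring weighted (IPCW) estimator is bounded by the product of the two nuisance errors. Without censoring, the regressions can be fitted with error of order $r$. One would therefore expect the remainder $r\delta$.

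The second term of (1) equals $r\delta\,(r/\delta)^{2\eta-1}$. When $r\ll\delta$, it is smaller than $r\delta$ for $\eta>1/2$ and larger for $\eta<1/2$. This does not contradict the remainder bound. Fitting the regressions is itself a censored data problem, and the error $r$ may be unattainable.

### 1.2 Organization of article

Section 2 defines the model and the estimator. Section 3 proves the inequality on which the estimator rests, and Section 4 proves its asymptotic linearity. Section 5 gives the matching lower bound. Section 6 treats estimation without a censoring model, including the exact constant. Section 7 discusses the scope of the results.

### 1.3 An example to keep in mind

The following calculation is only motivation. Section 5 makes it rigorous.

In each period, a fraction $\gamma$ of the remaining subjects is flagged. The flag is an unknown function of a rich recorded covariate, and it does not change the expected outcome. A flagged subject is lost with probability $1-\eta$, and otherwise finishes the study. Each subject is exposed to censoring once, so positivity holds with bound $\eta$.

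An analyst who adjusts only for predictors of the outcome sees the hazard $\gamma(1-\eta)$ in every period. When a fraction $x$ of the cohort remains, the resulting weight is about $x^{-(1-\eta)}$. This is square integrable exactly when $\eta>1/2$. The last fraction $1/n$ of the cohort carries total weight of order $n^{-\eta}$.

## 2 Collaborative estimators based on the running maximum

### 2.1 The right-censored data model

Let $X=(X(0),\dots,X(K))$ be the full data, with $X(K)=Y\in[0,1]$. A process is *adapted* if its value at time $t$ is a function of $\bar X(t)=(X(0),\dots,X(t))$. We observe $n\ge2$ independent copies of $O=(C,\bar X(C))$, where $C\in\{0,\dots,K\}$ and $C=K$ means no censoring. The target is $\psi_0=E_0Y$.

A *regression process* is an adapted process $Q$ with values in $[0,1]$ and $Q(K)=Y$. The true one is $Q_0(t)=E_0\{Y\mid\bar X(t)\}$. A *residual* is a bounded adapted process $f$ with $f(K)=0$. We write
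$$f^+(t)=\max_{s\le t}\max\{f(s),0\},\qquad f^*=\max_{t\le K}|f(t)|,\qquad |u|_v=\sum_{t<K}|\Delta u(t)|,$$
where $\Delta u(t)=u(t)-u(t-1)$ and $u(-1)=0$.

The model is defined by four conditions. The numbers $\eta\in(0,1)$ and $\delta\in(0,1]$ are known.

**Coarsening at random:** The process $G_0(t)=P_0(C>t\mid X)$, $t<K$, is adapted.

**Positivity:** $G_0(K-1)\ge\eta$ almost surely.

**Outcome model:** A library $\mathcal Q$ of at most $N$ regression processes is given, where $N\ge2$. Some $\tilde Q\in\mathcal Q$ satisfies $(\tilde Q-Q_0)^*\le1/n$ almost surely.

**Working censoring mechanism:** An adapted nonincreasing process $\hat G$ with values in $[\eta,1]$ is given. The variable $B=|G_0/\hat G-1|_v$ satisfies $P_0B^2\le\delta^2$.

The law of $X$ is otherwise unrestricted. The tolerance $1/n$ lets a grid represent a parametric model. A bounded $d$-dimensional parameter on which $Q$ depends in a uniformly Lipschitz way gives $\log N=O(d\log n)$.

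Up to a factor $1/\eta$, $B$ is the sum over time of the absolute errors in the working hazard. Since $G_0$ and $1/\hat G$ are monotone, $B\le2/\eta$. If $\hat G\equiv1$, then $B=1-G_0(K-1)\le1$. Thus $\hat G\equiv1$, $\delta=1$ is the case of no censoring model.

We define
$$R_n(K,N,\eta,\delta)=\sup_{\mathcal Q,\hat G}\ \inf_{\psi_n}\ \sup_{P_0}\ \|\psi_n-\psi_0\| .$$
Here $\|\cdot\|$ is the $L^2$ norm over the sample, and the outer supremum also ranges over the covariate spaces. The estimator may depend on $\mathcal Q$ and $\hat G$.

For a data-dependent function, $P_0$ integrates over a new subject $(X,C)$ with the sample held fixed. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $\eta$.

For adapted processes $u,w,f$, define the observable variables
$$u\cdot f=\sum_{t<C}u(t)\{f(t+1)-f(t)\},\qquad b(f,w)=f(0)+w\cdot f .$$
The efficient influence curve of the nonparametric model is $D^*=b(Q_0,1/G_0)-\psi_0$.

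We record some elementary facts. Summation by parts gives
$$u\cdot f=u(C)f(C)-\sum_{t\le C}\Delta u(t)f(t). \tag{2}$$
Hence $|u\cdot Q|\le|u|_v$ for a regression process, and $|u\cdot f|\le2|u|_vf^*$. For a residual $f$,
$$E_0(u\cdot f\mid X)=\sum_{t<K}G_0(t)u(t)\{f(t+1)-f(t)\},\qquad \Big|\sum_{t<K}u(t)\{f(t+1)-f(t)\}\Big|\le|u|_vf^*. \tag{3}$$
The increments of a residual sum to $-f(0)$, so (3) gives
$$\big|E_0\{b(f,1/\hat G)\mid X\}\big|\le Bf^*. \tag{4}$$

By coarsening at random, $Q_0$ is a martingale for the filtration generated by $\bar X(t)$ and $\min(C,t+1)$. For bounded adapted $u$ it follows that
$$P_0(u\cdot Q_0)=0,\qquad P_0(u\cdot Q_0)^2=P_0\sum_{t<C}u(t)^2\{Q_0(t+1)-Q_0(t)\}^2\le P_0\max_{t<K}u(t)^2. \tag{5}$$
For the last inequality, replace $u^2$ by its running maximum, sum by parts, and use $\mathrm{Var}\{Y\mid\bar X(t)\}\le1$.

### 2.2 The clever covariate

Put $a=(1-\eta)/\eta$. For a scale $\theta\ge1$, let
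$$\kappa=\Big(1+\int_1^\theta y^{a-2}\,dy\Big)^{-1}.$$
Then $\kappa\asymp1$ if $\eta>1/2$, $\kappa=1/\log(e\theta)$ if $\eta=1/2$, and $\kappa\asymp\theta^{1-a}$ if $\eta<1/2$.

Let $\chi(x)=\min(x,2)$. Let $\phi=0$ on $[0,1]$, and
$$\phi(x)=x^a\int_1^x\big(y^{-a-1}+\kappa y^{a-2}\big)\,dy,\qquad 1\le x\le\theta .$$
For a residual $\ell$ with $\ell^*\le\theta$, the *clever covariate* is the adapted process
$$H(\ell)=h(\ell)-h(-\ell),\qquad h(\ell)(t)=\frac{40}{\eta^2}\,\phi\{\ell^+(t)\}+\frac{\chi\{\ell^+(t)\}}{\hat G(t)} .$$
It depends on the residual through the largest and smallest values reached so far.

### 2.3 A template for the estimator

Assume $r\le\delta$. Split the sample into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$.

**Scale:** If $\eta>1/2$, let $\theta=(\delta/r)^{2\eta}$. If $\eta\le1/2$, let $\theta\ge1$ solve $\theta^2/\kappa=\delta^2/r^2$. Put $\rho_n=\delta^2/\theta$. Since $1+a=1/\eta$,
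$$\rho_n\asymp r^{2\eta}\delta^{2(1-\eta)}\quad(\eta\ne\tfrac12),\qquad \rho_n\le r\delta\sqrt{\log(e\delta/r)}\quad(\eta=\tfrac12). \tag{6}$$

**Initial estimator:** Let $U(f)=f^+-(-f)^+$ if $\eta>1/2$, and $U(f)=H(\theta f)$ otherwise. Let $T_n(Q,Q')$ be the average over the first part of
$$-U(Q-Q')\cdot\frac{Q+Q'}2 .$$
Choose $Q_n\in\mathcal Q$ to minimize $\max_{Q'\in\mathcal Q}T_n(Q,Q')$.

**Collaborative weights:** Number the second part $i=1,\dots,n_2$, and let $b_i$ denote $b$ evaluated at subject $i$. If $\eta\le1/2$, take $w_i=1/\hat G$.

If $\eta>1/2$, use the weight map $W(\ell)=1/\hat G+H(\ell)$. Let $M\asymp\theta^a$ be a deterministic upper bound on $1+|W(\ell)|_v$, which exists by Lemma 2 below. Let $\mathcal F=\{\pm(Q_n-Q):Q\in\mathcal Q\}$. Define recursively probability vectors $\pi_i$ on $\mathcal F$, residuals $\ell_i$ and weights $w_i$ by
$$\pi_i(f)\propto\prod_{j<i}\Big\{1+\frac{b_j(f,w_j)}{4M}\Big\},\qquad \ell_i=\theta\sum_{f\in\mathcal F}\pi_i(f)f,\qquad w_i=W(\ell_i). \tag{7}$$
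The weights thus respond to those possible residuals that earlier weights have failed to balance.

**Estimator of the target parameter:** Compute $n_2^{-1}\sum_ib_i(Q_n,w_i)$. Repeat with the two parts exchanged. Let $\psi_n$ be the average of the two results, weighted by the numbers of terms.

## 3 Collaborative robustness of the running maximum

If $Q$ is correct, then $u\cdot Q$ has mean zero for every adapted $u$. To detect an incorrect $Q$ we need a $u$ for which this mean is far from zero, whatever the censoring mechanism. The next lemma provides one.

**Lemma 1.** *Assume coarsening at random and positivity. Let $f$ be a residual, and let $\varphi$ be continuous and nondecreasing with $\varphi(0)=0$. With $m=f^+(K)$,*
$$-\varphi(f^+)\cdot f\ \ge\ m\varphi(m)\,1\{C=K\}-\int_0^m\varphi(x)\,dx . \tag{8}$$
*Consequently*
$$-E_0\{\varphi(f^+)\cdot f\mid X\}\ \ge\ \Gamma_\varphi(m):=\eta\,m\varphi(m)-\int_0^m\varphi(x)\,dx .$$

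**Proof.** Let $u=\varphi(f^+)$ and $m_C=f^+(C)$. The process $u$ increases only at times when $f(t)=f^+(t)$. Therefore
$$\sum_{t\le C}\Delta u(t)f(t)\ge\int_0^{m_C}x\,d\varphi(x)=m_C\varphi(m_C)-\int_0^{m_C}\varphi(x)\,dx .$$
Since $f(K)=0$, we also have $u(C)f(C)\le m_C\varphi(m_C)1\{C<K\}$. Insert both bounds in (2). We have $m_C\le m$, with equality when $C=K$, and this gives (8). The second claim follows from $P_0(C=K\mid X)\ge\eta$. $\square$

The lemma explains both the threshold and the exponent. For $\varphi(x)=x$ we get $\Gamma_\varphi(m)=(\eta-\frac12)m^2$, which is positive exactly when $\eta>1/2$. For $\varphi(x)=x^a$ we get $\Gamma_\varphi=0$. The function $\phi$ of Section 2.2 grows at this critical rate while keeping $\Gamma_\phi$ positive beyond $1$.

Define $\omega(x)=x$ for $x\le1$ and $\omega(x)=x^a$ for $x\ge1$.

**Lemma 2.** *There is $c_1>0$, depending only on $\eta$, such that every residual $\ell$ with $m=\ell^*\le\theta$ satisfies $|H(\ell)|_v\lesssim\omega(m)$ and*
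$$-E_0\{H(\ell)\cdot\ell\mid X\}\ \ge\ Bm+c_1\{\min(m,m^2)+\kappa\,\omega(m)^2\}-81B^2 .$$

**Proof.** The processes $h(\pm\ell)$ are nonnegative and nondecreasing. Also $\phi\le(1+1/a)\omega$ on $[0,\theta]$ and $\chi\le2\omega$. This proves the first claim.

For $x>1$ we have $\Gamma_\phi'(x)=\eta\{x\phi'(x)-a\phi(x)\}=\eta(1+\kappa x^{2a-1})$. Hence $\Gamma_\phi=0$ on $[0,1]$, and
$$\Gamma_\phi(x)=\eta\Big\{x-1+\kappa\,\frac{x^{2a}-1}{2a}\Big\},\qquad 1\le x\le\theta .$$

Let $m_+=\ell^+(K)$. By (3),
$$-E_0\big[\{\chi(\ell^+)/\hat G\}\cdot\ell\mid X\big]=-\sum_{t<K}\frac{G_0(t)}{\hat G(t)}\,\chi\{\ell^+(t)\}\{\ell(t+1)-\ell(t)\}.$$
If $G_0/\hat G$ is replaced by $1$, then (8) with $C=K$ bounds the right side below by $\chi(m_+)^2/2$. By (3), the replacement changes it by at most
$$|(G_0/\hat G-1)\chi(\ell^+)|_v\,m\le2B\chi(m_+)m\le4Bm .$$

Now $H(\ell)\cdot\ell=h(\ell)\cdot\ell+h(-\ell)\cdot(-\ell)$, and one of $\ell^+(K)$ and $(-\ell)^+(K)$ equals $m$. Apply Lemma 1 and the last bound to $\ell$ and to $-\ell$. Since $\Gamma_\phi\ge0$,
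$$-E_0\{H(\ell)\cdot\ell\mid X\}-Bm\ \ge\ \frac{40}{\eta^2}\Gamma_\phi(m)+\frac{\chi(m)^2}2-9Bm .$$

If $m\le2$, the right side is at least $m^2/4-81B^2$, and $\omega(m)^2\le4^am^2$.

If $m>2$, then $m-1\ge m/2$ and $m^{2a}-1\ge(1-4^{-a})m^{2a}$. The first term on the right is therefore at least $20m/\eta+c\kappa m^{2a}$ for some $c>0$, while $9Bm\le18m/\eta$.

The claim follows in both cases. $\square$

## 4 Asymptotic linearity of the collaborative estimator

**Theorem 1.** *Assume the four conditions of Section 2.1, with $r\le\delta$. For every $K$, the estimator of Section 2.3 satisfies*
$$\big\|\psi_n-\psi_0-P_nD^*\big\|\ \lesssim\ \frac{\delta}{\sqrt n}+\rho_n,$$
*where $P_n$ is the empirical distribution and $\rho_n$ obeys (6).*

The proof uses one lemma for each stage. We write $f_n=Q_n-\tilde Q$, and "avg" denotes the average over the second part of the sample.

**Lemma 3 (selection).** *Let $U$ be an odd map with $|U(f)|_v\le1/\zeta$ for all differences $f$ of two candidates. For $Q\in\mathcal Q$ and $f=Q-\tilde Q$, put*
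$$J(Q)=-\tfrac12P_0\{U(f)\cdot f\}-\zeta P_0|U(f)|_v^2 .$$
*Then $J(Q_n)\le2\xi-\min_QJ(Q)$, for a random variable $\xi\ge0$ with $\|\xi\|\lesssim\log N/(n_1\zeta)$.*

**Proof.** The statistic $T_n(Q,\tilde Q)$ is an average of copies of $Z=-U(f)\cdot(f/2+\tilde Q)$, and $|Z|\le|U(f)|_v\le1/\zeta$. By (5) and $(\tilde Q-Q_0)^*\le1/n$,
$$P_0Z\ge-\tfrac12P_0\{U(f)\cdot f\}-\frac2{n\zeta}.$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $P_0e^{-\zeta Z}\le\exp(-\zeta P_0Z+\zeta^2P_0Z^2)$.

Let $\xi=\max_Q\{J(Q)-T_n(Q,\tilde Q)\}$. It is nonnegative because the term $Q=\tilde Q$ is zero. Markov's inequality and a union bound give
$$\Pr\Big\{\xi>\frac{\log N+2+x}{n_1\zeta}\Big\}\le e^{-x},\qquad x\ge0,$$
which bounds $\|\xi\|$. Finally, $T_n$ is antisymmetric, so the definition of $Q_n$ gives
$$J(Q_n)-\xi\le T_n(Q_n,\tilde Q)\le\max_QT_n(\tilde Q,Q)\le\xi-\min_QJ(Q).\qquad\square$$

**Lemma 4 (targeting).** *Run (7) with any weight map $W$ and any $M$ such that $1+|W(\ell)|_v\le M$ whenever $\ell^*\le\theta$. Put $\bar b=\operatorname{avg}b_i(\ell_i,w_i)$ and $\epsilon=4\log(2N)/n_2$. Then*
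$$|\operatorname{avg}b_i(f_n,w_i)|\le M\epsilon+M\operatorname{avg}f_n^{*2}+\bar b/\theta,\qquad \bar b\ge-\theta M\epsilon . \tag{9}$$

**Proof.** For $f\in\mathcal F$, put $y_i(f)=b_i(f,w_i)/(4M)$. Then $|y_i(f)|\le f^*/2\le1/2$.

The sum $\sum_f\prod_{j\le i}\{1+y_j(f)\}$ starts at $|\mathcal F|\le2N$. Because $b$ is linear in $f$, step $i$ multiplies it by $1+b_i(\ell_i,w_i)/(4M\theta)$. Compare the final sum with one of its terms, using $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$. This gives
$$\operatorname{avg}b_i(f,w_i)\le M\epsilon+M\operatorname{avg}f^{*2}+\bar b/\theta,\qquad f\in\mathcal F .$$
Take $f=\pm f_n$ and $f=0$. $\square$

**Proof of Theorem 1.** By the triangle inequality it suffices to treat one of the two folds. We have
$$\operatorname{avg}b_i(Q_n,w_i)-\psi_0-\operatorname{avg}D^*=\mathrm I+\mathrm{II}+\mathrm{III},$$
where
$$\mathrm I=\operatorname{avg}\,(w_i-1/G_0)\cdot Q_0,\qquad \mathrm{II}=\operatorname{avg}b_i(\tilde Q-Q_0,w_i),\qquad \mathrm{III}=\operatorname{avg}b_i(f_n,w_i).$$
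The process $w_i$ is chosen before subject $i$ is seen, so by (5) the terms of I are martingale differences. Also $|1/\hat G-1/G_0|\le B/\eta$. Hence
$$n\|\mathrm I\|^2\lesssim\delta^2+\operatorname{avg}E|w_i-1/\hat G|_v^2,\qquad |\mathrm{II}|\le\frac2n\max_i(1+|w_i|_v). \tag{10}$$

**Case $\eta\le1/2$.** Here $w_i=1/\hat G$. Since $\delta\ge r\gtrsim n^{-1/2}$, (10) gives $\|\mathrm I\|+\|\mathrm{II}\|\lesssim\delta/\sqrt n$.

Apply Lemma 3 with $U(f)=H(\theta f)$ and $\zeta=c\kappa/\theta$. We have $|U(f)|_v\lesssim\omega(\theta f^*)\le\theta^a$ and $\kappa\theta^{a-1}\lesssim1$. So for small $c$,
$$|U(f)|_v\le1/\zeta\qquad\text{and}\qquad2\theta\zeta|U(f)|_v^2\le c_1\kappa\,\omega(\theta f^*)^2 .$$
For $m=\theta f^*$ we have $\min(m,m^2)\ge f^{*2}$. Lemma 2 therefore gives, for every $Q$,
$$2\theta J(Q)\ge\theta P_0(Bf^*)+c_1P_0f^{*2}-81\delta^2 .$$
By Lemma 3,
$$\theta P_0(Bf_n^*)+c_1P_0f_n^{*2}\le162\delta^2+4\theta\xi,\qquad \theta\|\xi\|\lesssim\theta^2r^2/\kappa=\delta^2. \tag{11}$$

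Given the first part, III has mean at most $P_0(Bf_n^*)$ in absolute value, by (4). Its conditional variance is $\lesssim P_0f_n^{*2}/n$. So (11) gives $\|\mathrm{III}\|\lesssim\delta^2/\theta+\delta/\sqrt n$.

**Case $\eta>1/2$.** Here $|U(f)|_v\le2f^*$. Lemma 1 with $\varphi(x)=x$, applied to $f$ and $-f$, gives $-P_0\{U(f)\cdot f\}\ge(\eta-\frac12)P_0f^{*2}$. With $\zeta=(\eta-\frac12)/16$ we get $J(Q)\ge(\eta-\frac12)P_0f^{*2}/4$. Lemma 3 now yields
$$\|P_0f_n^{*2}\|\lesssim r^2,\qquad\text{and hence}\qquad\|\operatorname{avg}f_n^{*2}\|\lesssim r^2+r/\sqrt n\lesssim r^2 . \tag{12}$$

The choice of $\theta$ gives $\theta Mr^2\asymp\delta^2$, and $\kappa\asymp1$. By (4) and Lemma 2,
$$P_0\,b(\ell_i,w_i)\le81\delta^2-c_1\kappa P_0\,\omega(\ell_i^*)^2 . \tag{13}$$
Take expectations and use the second inequality of (9). This gives
$$\operatorname{avg}E\,\omega(\ell_i^*)^2\lesssim\delta^2+\theta Mr^2\lesssim\delta^2 . \tag{14}$$
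By (10) and Lemma 2, $\|\mathrm I\|\lesssim\delta/\sqrt n$ and $|\mathrm{II}|\lesssim Mr^2\lesssim\rho_n$.

Next, $|b(\ell_i,w_i)|\lesssim\ell_i^*\{1+\omega(\ell_i^*)\}\lesssim\theta\,\omega(\ell_i^*)$. By (13) and (14), $\bar b$ is at most $81\delta^2$ plus a martingale average of norm $\lesssim\theta\delta/\sqrt n$. The first inequality of (9) and (12) then give
$$\|\mathrm{III}\|\lesssim Mr^2+\delta^2/\theta+\delta/\sqrt n\lesssim\rho_n+\delta/\sqrt n .\qquad\square$$

### 4.1 Statistical inference

Suppose that $\delta\to0$, that $\sqrt n\,\rho_n\to0$, and that $P_0D^{*2}$ is bounded away from zero. Since $|D^*|\le1+1/\eta$, Theorem 1 and the Lindeberg theorem show that $\sqrt n(\psi_n-\psi_0)/(P_0D^{*2})^{1/2}$ is asymptotically standard normal. This holds however fast $K$ grows.

By (5), (11) and (12), the bounded function $b(Q_n,1/\hat G)$ converges in $L^2(P_0)$ to $b(Q_0,1/G_0)$, in probability. Its cross-fitted sample variance is therefore consistent, and the Wald interval has asymptotically correct coverage.

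## 5 The minimax rate

**Theorem 2.** *Fix $\eta\in(0,1)$. Let $N\ge2$, $r\le\delta\le1$ and $K\ge3\log^2(6n)$. If $\eta\ne1/2$, then*
$$R_n(K,N,\eta,\delta)\asymp n^{-1/2}+r^{2\eta}\delta^{2(1-\eta)} .$$
*If $\eta=1/2$, the lower bound holds, and the upper bound holds with the second term multiplied by $\sqrt{\log(e\delta/r)}$. The upper bounds hold for all $K$.*

The upper bounds follow from Theorem 1. For the lower bounds we use the following standard inequality. Suppose the target equals $\psi$ under a law $P$ of the sample, and $\psi'$ under every component of a mixture $P'$. If an estimator has root mean squared error at most $R$ under $P$ and $P'$, then
$$|\psi'-\psi|\le E_{P'}|\psi_n-\psi'|+E_{P'}|\psi_n-\psi|\le R\Big\{1+\sqrt{1+\chi^2(P',P)}\Big\}. \tag{15}$$

### 5.1 A model with hidden flags

Fix $\gamma\le1/2$, a number of stages $k\le K-1$, a finite set of labels $\mathcal Z$ and a function $F:\mathcal Z\to\{0,1\}$.

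At each time a subject is either *active* or *finished*. The status is part of $X(t)$. For a finished subject, $X(t)$ also records the binary outcome $Y$, and there is no further censoring. A subject who is active at time $t<k$ receives a fresh uniform label $Z\in\mathcal Z$, recorded in $X(t)$. Then one of two things happens.

- If $F(Z)=1$, the subject is censored at time $t$ with probability $1-\eta$. In the full data the subject finishes at $t+1$, with outcome mean $\frac12+d_t$.
- If $F(Z)=0$, there is no censoring at time $t$. With probability $\alpha_t$ the subject finishes at $t+1$, with outcome mean $\frac12+z_t$. Otherwise the subject stays active.

A subject who is still active at time $k$ finishes at $k+1$, with overall outcome mean $\frac12+d_k$. Any censoring hazard at time $k$ is at most $1-\eta$. We require
$$d_t=\alpha_tz_t+(1-\alpha_t)d_{t+1},\qquad t<k. \tag{16}$$

Every trajectory has at most one nonzero hazard, so positivity holds. By (16), $Q_0(t)=\frac12+d_t$ for an active subject at $t<k$, whatever the label. For a finished subject, $Q_0(t)=Y$. Thus neither $Q_0$ nor $\psi_0$ depends on $F$.

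Draw the values of $F$ independently from the Bernoulli$(\gamma)$ distribution. Unless two labels in the sample coincide, the flags are independent of one another and of the labels. A coincidence has probability at most $(nk)^2/|\mathcal Z|$.

We may restrict estimators to $[0,1]$ and let $|\mathcal Z|\to\infty$. So $R_n$ is at least the minimax risk in the *reduced experiment*, in which the flags are independent unobserved Bernoulli$(\gamma)$ variables. In that experiment a subject who is active at $t<k$:

- is censored with probability $\gamma(1-\eta)$;
- stays active with probability $(1-\gamma)(1-\alpha_t)$;
- is seen to finish with probability $e_t=\gamma\eta+(1-\gamma)\alpha_t$.

In the last case the outcome mean is $\frac12+y_t$, where
$$e_ty_t=\gamma\eta\,d_t+(1-\gamma)\alpha_tz_t . \tag{17}$$

### 5.2 Proof of the lower bound

The term $n^{-1/2}$ follows from (15) with no covariates, no censoring, and Bernoulli outcomes with means $\frac12$ and $\frac12+\frac1{2\sqrt n}$.

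For the second term, set
$$\Lambda=\log(4\delta^2/r^2),\qquad k=\lceil2\Lambda^2\rceil,\qquad\gamma=\Lambda/k,\qquad\beta=\frac{\gamma\eta}{1-\gamma}.$$
We have $1<\Lambda\le\log(6n)$, so $k+1\le K$, $\gamma\le1/(2\Lambda)$ and $\beta\le1$.

A subject starts active with probability $\delta^2$, and otherwise starts finished with outcome mean $\frac12$. With $\hat G\equiv1$ this gives $P_0B^2\le\delta^2$. We construct a null law and $N-1$ alternatives, and let the library consist of their regression processes.

**The last stage.** At time $k$, an active subject receives a recorded covariate $V$, uniform on $\{-1,1\}^{N-1}$. Put $\lambda=(1-\eta)/2$.

Under the null law, the hazard at time $k$ is $\lambda$ and the outcome mean is $\frac12$. Under alternative $j$, the hazard is $\lambda(1+V_j)$ and the outcome mean is
$$\tfrac12+d_k+\tfrac14V_j,\qquad d_k=\frac{\lambda}{4(1-\lambda)}\le\tfrac14 .$$
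This choice of $d_k$ makes the law of the observed result, averaged over $V_j$, equal to its null law.

**The earlier stages.** Under the alternatives, take
$$d_t=\frac{d_{t+1}}{1+\beta+2\beta d_{t+1}},\qquad\alpha_t=2\beta d_t\le\tfrac12,\qquad z_t=-\tfrac12 .$$
Then (16) holds, and (17) gives $y_t=0$. Under the null law, use the same $\alpha_t$ and let all outcome means be $\frac12$. In the reduced experiment, all $N$ laws therefore agree before time $k$.

**The laws are close.** A subject is active at time $k$ with probability at most $\delta^2(1-\gamma)^k\le r^2/4$. For such a subject, the likelihood ratio of alternative $j$ to the null has the form $1+V_jS$, where $S$ is a function of the observed result. The ratio is nonnegative for both signs of $V_j$, so $|S|\le1$. For other subjects the ratio is $1$.

Under the null law, the ratios for different $j$ are uncorrelated. Hence the uniform mixture of the alternatives satisfies
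$$\chi^2\le\frac{(1+r^2/4)^n-1}{N-1}\le\frac{N^{1/4}-1}{N-1}\le1 .$$

**The targets are far apart.** The recursion for $d_t$ can be written as $1/d_t+2=(1+\beta)(1/d_{t+1}+2)$. Moreover
$$(1+\beta)^k\le\exp\Big(\frac{\eta\Lambda}{1-\gamma}\Big)\le e^{\eta(\Lambda+1)} .$$
So $d_0\gtrsim e^{-\eta\Lambda}$. The target is $\frac12$ under the null law and $\frac12+\delta^2d_0$ under every alternative. By (15),
$$R_n\gtrsim\delta^2e^{-\eta\Lambda}\asymp r^{2\eta}\delta^{2(1-\eta)} .\qquad\square$$

### 5.3 When root-$n$ estimation is possible

Under the conditions of Theorem 2, we obtain two exact requirements.

If $\eta>1/2$ and there is no censoring model, then $R_n\lesssim n^{-1/2}$ if and only if $\log N\lesssim n^{1-1/(2\eta)}$.

If $\eta<1/2$ and $N$ is fixed, then $R_n=O(n^{-1/2})$ if and only if
$$\delta=O\big(n^{-(1-2\eta)/(4-4\eta)}\big).$$
So the censoring mechanism must be estimated at a polynomial rate, even when $Q_0$ is known to be one of two given processes.

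## 6 Estimation without a censoring model

**Theorem 3.** *Fix $\eta$, write $R_n=R_n(K,N,\eta,1)$, and let $n\to\infty$.*

*(a) If $\eta>1/2$, $K\to\infty$, $N\ge n$ and $\log N=n^{o(1)}$, then*
$$nR_n^2\to\frac{\eta}{4(2\eta-1)} .$$

*(b) If $\eta=1/2$, $N\ge2$ is fixed and $K\ge3\log^2(6n)$, then $R_n$ has exact order $\sqrt{\log n/n}$.*

*(c) If $\eta<1/2$, $K\ge2$ is fixed and $N\ge n$, then $\liminf nR_n^2\ge ce^{cK}$, where $c>0$ depends only on $\eta$.*

Part (c) shows how the slow rate appears in classical asymptotics. For fixed $K$, the minimax variance is at least exponential in $K$, although the nonparametric efficiency bound is at most $1/(4\eta)$.

### 6.1 Proof of the lower bounds

Use the model of Section 5.1 with all subjects initially active, $\alpha_t=\gamma^2$, $d_k=0$ and no censoring at time $k$. Put
$$e_*=\gamma\eta+(1-\gamma)\gamma^2,\qquad\mu=(1-\gamma)(1-\gamma^2),\qquad\sigma=e_*+\mu=1-\gamma(1-\eta).$$
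For a real parameter $\tau$, define
$$y_t=\tau\sigma^{-(t+1)},\qquad d_t=\frac{e_*y_t+\mu d_{t+1}}{\sigma},\qquad z_t=\frac{e_*y_t-\gamma\eta d_t}{(1-\gamma)\gamma^2}.$$
Then (16) and (17) hold. Also $|d_t|\le|\tau|\sigma^{-k}$ and $|z_t|\le4|\tau|\sigma^{-k}/\gamma^2$. The laws are thus well defined for $|\tau|\le\tau_0=\gamma^2\sigma^k/8$.

Solving the recursion gives
$$\psi_0=\tfrac12+\tau A,\qquad A=\sum_{t<k}e_*\mu^t\sigma^{-2(t+1)} .$$
In the reduced experiment, one observation has chi-squared divergence $4\tau^2A$ from the law at $\tau=0$. The Fisher information at zero is $4A$.

If $N\ge n$, a grid of $n$ values of $\tau$ gives a library within $1/n$ of every member of this family. We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). In a family that is differentiable in quadratic mean, it bounds the limit inferior of $n$ times the maximal mean squared error below by the squared derivative of the target divided by the information. For fixed $\gamma$ and $k$ it gives
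$$\liminf nR_n^2\ge A^2/(4A)=A/4 .$$

If $\eta>1/2$, then $\mu<\sigma^2$, and $A\to e_*/(\sigma^2-\mu)$ as $k\to\infty$. This ratio tends to $\eta/(2\eta-1)$ as $\gamma\to0$, which proves the lower bound in (a).

If $\eta<1/2$, then $\mu>\sigma^2$ for small $\gamma$. Taking $k=K-1$ proves (c).

If $\eta=1/2$, take $\gamma=1/\log n$ and $k=\lfloor\frac12\log^2n\rfloor$. Then $\mu/\sigma^2=1-O(\gamma^2)$, so $A\asymp\log n$. Also $\sigma^{-k}=O(n^{1/4})$, so $\tau=(nA)^{-1/2}$ is below $\tau_0$ for large $n$. Apply (15) to the two parameter values $0$ and $\tau$. The chi-squared divergence of the samples is at most $e^4$, so $R_n\gtrsim\sqrt{A/n}$. Together with Theorem 2, this proves (b).

### 6.2 An estimator that attains the constant

Fix $q>2$ and $\nu\in(0,1)$ such that
$$c_2=1-q(1-\eta)-(1+q)\nu>0,$$
and put $p=q/(q-1)<2$. In this subsection constants may depend on $q$ and $\nu$. All bounds are uniform over the model.

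**The estimator.** Compute $Q_n$ as in Section 2.3 from $n_1=\lceil\nu n\rceil$ subjects, so that (12) holds. Let
$$v=Q_n(1-Q_n)+\nu,\qquad v_0=Q_0(1-Q_0)+\nu .$$
On the other subjects, run (7) with
$$W(\ell)=\{(\ell/v)^+\}^{p-1},\qquad M=1+(\theta/\nu)^{p-1},\qquad\theta=n^{\vartheta},\quad\tfrac12<\vartheta<\tfrac1p .$$
Both $\theta M$ and $M^q$ are of order $\theta^p$, and $\theta^pr^2\to0$. The estimator is $\psi_n=\operatorname{avg}b_i(Q_n,w_i)$.

**A pathwise bound.** Let $w=W(\ell)$. Then $\ell\le vw^{q-1}$, with equality whenever $w$ increases. By convexity, $qw^{q-1}\Delta w\ge\Delta(w^q)$ and $qw^{q-1}(1-w)\le1-w^q$. Use the second inequality at time $0$ and the first at later times. Then (2) gives
$$q\,b(\ell,w)\le\Xi:=v(0)-\sum_{t\le C}v(t)\,\Delta(w^q)(t)+q\,1\{C<K\}\,v(C)w(C)^q . \tag{18}$$

**The effect of positivity.** Define
$$I=P_0\sum_{t\le C}v_0(t)\,\Delta(w^q)(t),\qquad L=P_0\big[1\{C<K\}\,v_0(C)w(C)^q\big].$$
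We claim that $L\le(1-\eta)I$.

Fix $t<K$, and let $Y_t=\{Y-Q_0(t)\}^2+Y(1-Y)+\nu$. For $s\ge t$,
$$E_0\{Y_t\mid\bar X(s)\}=v_0(s)+\{Q_0(s)-Q_0(t)\}^2\ge v_0(s),$$
with equality at $s=t$. The probability $P_0(C=s\mid X)$ is a function of $\bar X(s)$. By positivity, $P_0(t\le C<K\mid X)\le(1-\eta)P_0(C\ge t\mid X)$, and the right side is a function of $\bar X(t)$. Hence
$$E_0\big[1\{t\le C<K\}v_0(C)\mid\bar X(t)\big]\le E_0\big[1\{t\le C<K\}Y_t\mid\bar X(t)\big]\le(1-\eta)P_0(C\ge t\mid X)\,v_0(t).$$
Multiply by $\Delta(w^q)(t)\ge0$, sum over $t$ and take expectations. This proves the claim.

**The size of the weights.** We have $|v-v_0|\le g:=f_n^*+1/n$. Replacing $v$ by $v_0$ therefore changes $\Xi$ by at most $g\{1+(1+q)w(C)^q\}$. Use $g\le\nu^2+g^2/\nu^2$, $w\le M$ and $\nu P_0w(C)^q\le I$. This gives
$$P_0\Xi\le P_0v_0(0)-I+qL+(1+q)\nu I+\varepsilon_n\le P_0v_0(0)-c_2I+\varepsilon_n, \tag{19}$$
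where $\varepsilon_n=P_0g+(1+q)M^q\nu^{-2}P_0g^2$. By (12), $\|\varepsilon_n\|\to0$.

Let $\bar I$ and $\bar L$ be the expectations of $I$ and $L$ at $w=w_i$, averaged over $i$. By (9), $\bar b\ge-o(1)$. So (18) and the last bound in (19) give
$$\bar I\le P_0v_0(0)/c_2+o(1).$$
Note that $(q-1)(1-\eta)+(1+q)\nu=\eta-c_2$. The middle bound in (19) then gives
$$\bar I-\bar L\le P_0v_0(0)+(\eta-c_2)\bar I+o(1)\le\frac{\eta}{c_2}P_0v_0(0)+o(1). \tag{20}$$

**The remainder.** We have $|\Xi|\lesssim1+w(C)^q$, so $\operatorname{avg}E\,\Xi_i^2\lesssim M^q(1+\bar I)=o(n)$. By (18) and (19), $\bar b$ is bounded above by a variable of norm $O(1)$. Hence (9), (10) and (12) give
$$\|\operatorname{avg}b_i(Q_n-Q_0,w_i)\|\lesssim Mr^2+1/\theta=o(n^{-1/2}).$$

**The leading term.** What remains of $\psi_n-\psi_0$ is the martingale average $\operatorname{avg}\{Q_0(0)-\psi_0+w_i\cdot Q_0\}$. The martingale property of $Q_0$ and (2) give
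$$P_0\sum_{t<C}w(t)^q\{Q_0(t+1)-Q_0(t)\}^2=-P_0(w^q\cdot v_0)\le I-L .$$
Also $w^2\le w^q+1-2/q$. By (5) and (20), the average second moment of the terms is at most
$$\mathrm{Var}\,Q_0(0)+\frac\eta{c_2}P_0v_0(0)+1-\frac2q+o(1)\ \le\ \frac\eta{c_2}\Big(\frac14+\nu\Big)+1-\frac2q+o(1).$$
Here we used $\eta/c_2\ge1$ and $\mathrm{Var}\,Q_0(0)+P_0v_0(0)=\psi_0(1-\psi_0)+\nu$. Therefore
$$\limsup nR_n^2\le\frac1{1-\nu}\Big\{\frac\eta{c_2}\Big(\frac14+\nu\Big)+1-\frac2q\Big\}.$$
Let $\nu\downarrow0$ and $q\downarrow2$, so that $c_2\to2\eta-1$. This completes the proof of Theorem 3. $\square$

## 7 Discussion

Collaborative double robustness identifies what a censoring adjustment must account for in order to remove bias. With time-dependent censoring, the size of the weights is a separate problem, and an adjustment for the current residual does not inherit positivity. Weights built from the running maximum of the residual give the best possible worst-case rate for $\eta\ne1/2$. If every subject completes follow-up with probability at least $\eta>1/2$, a correct parametric outcome model of the kind in Section 2.1 supports root-$n$ estimation on an arbitrarily fine time grid, with no censoring model. If $\eta<1/2$, no method can guarantee this.

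The lower bounds are worst-case statements, and a particular library can be easier. They use hazards that are concentrated at subject-specific times and depend arbitrarily on a rich covariate. They do not apply to models that bound the hazard by a fixed integrable function of time.

The estimators need $\eta$ and $\delta$ as inputs and enumerate the library. They are one-step estimators rather than substitution estimators. We have not treated the range $\delta<r$. At $\eta=1/2$, a factor $\sqrt{\log(e\delta/r)}$ separates our bounds outside the setting of Theorem 3(b).
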